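# On the uniqueness and complexity of the definition of a confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** VanderWeele and Shpitser compared six definitions of a confounder and selected membership in a minimally sufficient adjustment set. We consider all definitions that can be read from a causal diagram. We first determine which patterns of bias, across all adjustment sets at once, a diagram allows. Apart from the zeros given by the backdoor criterion and the ties given by d-separation from the exposure, every pattern occurs. It follows that their definition is the only one under which the measured confounders suffice whenever adjustment is possible and each confounder reduces bias given some other confounders. Every definition meeting even a weaker form of these demands is NP-hard to apply. In linear models the answer is different. A covariate is guaranteed to reduce bias in some context exactly when it lies, with the exposure and the outcome, on an induced tree of a moral graph, whereas their definition asks for an induced path. This gives a definition that controls confounding, under which every confounder reduces bias, and which can be checked in polynomial time. The algorithm extends to diagrams with unmeasured variables.

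## 1. Introduction

Whether a set of covariates suffices to control for confounding can be read from a causal diagram [Pearl (1995), Shpitser, VanderWeele and Robins (2010)]. It is less clear what it should mean for a single covariate to be a "confounder." VanderWeele and Shpitser (2013) asked two things of a definition: adjusting for all confounders should remove confounding, and each confounder should, given some other covariates, eliminate or reduce bias. Of six candidates, only membership in a minimally sufficient adjustment set passed, a notion close to that of Robins and Morgenstern (1987). They gave the name "surrogate confounder" to other variables that reduce bias. See Guo, Lundborg and Zhao (2022) for a review of confounder selection.

A comparison of six candidates leaves open whether some other definition would do as well. It also leaves open which covariates a diagram guarantees to reduce bias. Both questions involve the biases of all adjustment sets simultaneously, because a covariate need only help in one of exponentially many contexts.

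In this paper we characterize the possible joint values of these biases in nonparametric models (Theorem 1). We deduce that the VanderWeele–Shpitser definition is unique, and that no definition with the required properties can be applied efficiently unless P = NP (Theorem 2). We then show that in linear models, admitting surrogate confounders removes the computational obstacle (Theorems 3 and 4).

The closest predecessor of Theorem 1 is the result of Pearl and Paz (2010), who determined when two adjustment sets always have equal bias. We show that their equalities and the backdoor criterion are the only constraints of any kind. Whether a covariate reduces bias has been studied for proxies [McCallum (1972), Wickens (1972), Brenner (1993), Ogburn and VanderWeele (2012)] and for instruments [Pearl (2010), Ding, VanderWeele and Robins (2017)]. Chaudhuri (2014) and Peña (2020) give related results on partial correlations and covariances, chiefly for singly connected graphs.

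We use two results from graph theory. Finding an induced path through three given nodes is NP-hard [Bienstock (1991)], which has known consequences for minimal separators [Kenig (2023); see also van der Zander, Liśkiewicz and Textor (2019)]. Finding an induced tree through them takes polynomial time [Chudnovsky and Seymour (2010)].

## 2. Notation and framework

A causal diagram $G$ is a directed acyclic graph on an exposure $A$, an outcome $Y$ and a set of pre-exposure covariates, measured or not. Each variable is a function of its parents and an independent error. Mediators are absorbed into the equation for $Y$, so that $A\to Y$ is the only arrow leaving $A$ or $Y$. All graphical notions below refer to $G$ with this arrow removed. We write $S\cup C$ for $S\cup\{C\}$.

Let $\operatorname{An}(S)$ consist of $S$ and its ancestors, and call $W$ ancestral if $W=\operatorname{An}(W)$. The moral graph $\Gamma_W$ has node set $W$ and joins two nodes if they are adjacent or have a common child in $W$. A set $S$ d-separates $I$ from $J$ if and only if it separates them in $\Gamma_{\operatorname{An}(I,J,S)}$ [Lauritzen et al. (1990)]. We write $\Gamma=\Gamma_{\operatorname{An}(A,Y)}$. A path or tree in an undirected graph is *induced* if the graph has no further edges among its nodes.

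A set $S$ of covariates is *sufficient* if it d-separates $A$ from $Y$, that is, if it blocks all backdoor paths. We will use the following fact:

$$\text{if } S \text{ d-separates } C \text{ from } A, \text{ then } S \text{ is sufficient if and only if } S\cup C \text{ is.}\tag{1}$$

Indeed, under the hypothesis both statements are equivalent to the d-separation of $A$ from $\{C,Y\}$ by $S$.

In a *finite model*, $A$ is binary and each covariate has finitely many values, at least two. All joint values of $A$ and the covariates have positive probability, and $Y$ has finite mean. The bias of adjustment for $S$ is

$$b(S)=E\{E(Y\mid A=1,S)-E(Y\mid A=0,S)\}-E(Y_1-Y_0).$$

A statement holds for *almost every* finite model if, for binary $Y$ and each choice of covariate value sets, it fails only on a null set of conditional probability tables. We will see that for almost every finite model the sufficient sets are exactly those with $Y_a\perp\!\!\!\perp A\mid S$ for $a=0,1$.

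In a *linear model*, all equations are linear, with arbitrary real coefficients and errors of positive finite variance. Here $b(S)$ is the coefficient of $A$ in the population least squares regression of $Y$ on $(A,S)$, minus the causal coefficient. Thus

$$b(S)=\operatorname{cov}(A,Y_0\mid S)/\operatorname{var}(A\mid S),\tag{2}$$

where the bar denotes partial covariance. "Almost every" refers to the coefficients and variances.

Finally, a walk is *open given* $X$ if every interior occurrence of a node of $X$ is a collider and every other interior occurrence is a noncollider. Two nodes outside $X$ are d-connected given $X$ exactly when an open walk joins them [Shachter (1998)]. A *route* is an open walk obtained from a path by inserting, at each collider outside $X$, a trip down a directed path to $X$ and back. Each such *tail* must meet the rest of the route only at its top, so that the edges of a route form a tree. Nodes that are d-connected are joined by a route; see Lemma 1 in the Appendix.

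## 3. Definitions and properties of a confounder

By a *definition of a confounder* we mean any rule $\mathcal D$ that assigns to each diagram a set of its covariates. We use the same letter for that set. The first rule below is Definition 4 of VanderWeele and Shpitser (2013), and the second is new.

**Definition 1.** A covariate belongs to $\mathcal D_{\rm path}$ if it is a member of some minimally sufficient set.

**Definition 2.** A covariate $C$ belongs to $\mathcal D_{\rm tree}$ if some induced tree of $\Gamma$ contains $A$, $Y$ and $C$.

A *context* for $C$ is a set of other covariates. We consider the following properties, each required on every diagram.

**Property 1\*.** If a set $M$ of covariates contains a sufficient set, then $M\cap\mathcal D$ is sufficient.

**Property 2A.** Each $C\in\mathcal D$ has a context $X$ such that $X\cup C$ is sufficient and $X$ is not.

**Property 2B.** For each $C\in\mathcal D$ and almost every finite model, there is a context $X$ such that $|b(X\cup C)|<|b(X)|$.

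Properties 2A and 2B are those of VanderWeele and Shpitser (2013), stated for rules that depend only on the diagram. The context in Property 2B may depend on the model.

Property 1\* says that if the measured covariates $M$ permit control for confounding at all, then control for the measured confounders achieves it. This is the requirement that VanderWeele and Shpitser (2011) placed on a selection criterion. When $M$ contains every covariate it becomes Property 1 of their 2013 paper. That special case is too weak for uniqueness, since a rule that picks one minimally sufficient set arbitrarily satisfies it together with Property 2A.

The next proposition is a consequence of standard facts about minimal separators [Tian, Paz and Pearl (1998)].

**Proposition 1.** *A covariate is in $\mathcal D_{\rm path}$ if and only if it lies on an induced path from $A$ to $Y$ in $\Gamma$. Every rule with $\mathcal D_{\rm path}\subseteq\mathcal D\subseteq\operatorname{An}(A,Y)$ has Property 1\*. In particular, $\mathcal D_{\rm path}$ and $\mathcal D_{\rm tree}$ have it.*

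*Proof.* A sufficient set $S$ separates $A$ from $Y$ in $\Gamma_{\operatorname{An}(A,Y,S)}$, which contains $\Gamma$. Hence $S\cap\operatorname{An}(A,Y)$ is sufficient. The minimally sufficient sets are therefore the minimal separators of $A$ and $Y$ in $\Gamma$. Moreover, among subsets of $\operatorname{An}(A,Y)$, sufficiency is preserved by enlargement.

If $C$ belongs to a minimal separator $S$, a shortest path from $A$ to $Y$ avoiding $S\setminus C$ is induced and contains $C$. Conversely, if $C$ lies on an induced path, then $C$ and the nodes off the path form a separator, and every separator inside this set contains $C$.

If $M$ contains a sufficient set, it contains a minimal one, $S$. Then $S\subseteq M\cap\mathcal D\subseteq\operatorname{An}(A,Y)$, so $M\cap\mathcal D$ is sufficient. ∎

## 4. The biases compatible with a causal diagram

**Theorem 1.** *Let $\beta$ be a real function on the sets of covariates of $G$. There is a finite model on $G$ with $b(S)=\beta(S)$ for every $S$ if and only if*

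*(i) $\beta(S)=0$ whenever $S$ is sufficient, and*

*(ii) $\beta(S\cup C)=\beta(S)$ whenever $S$ d-separates $C$ from $A$.*

*The model can be chosen with $Y_1=Y_0$. If $\max\beta-\min\beta<1$, the outcome can also be taken to be binary.*

*Proof.* Condition (i) is necessary by the backdoor theorem. Condition (ii) is necessary because $C\perp\!\!\!\perp A\mid S$ gives $\sum_cE(Y\mid a,s,c)\operatorname{pr}(c\mid s)=E(Y\mid a,s)$.

For the converse, put all sufficient sets in class $0$. Divide the other sets into classes $1,\dots,r$ by the equivalence relation generated by the pairs $(S,S\cup C)$ in (ii). By (1), the two conditions say that $\beta$ is zero on class $0$ and has a constant value $\beta_i$ on class $i$. We may assume $r\ge1$.

Call a law of the covariates and $A$ a *design* if it factorizes according to $G$, has finite value sets, and has an exposure probability $p$ with values in $(0,1)$. Here $p$ is a function of the parents of $A$. Let $Q$ be the vector of covariates that are parents of $Y$, and define its standardized law among the exposed by

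$$\nu_S(\Omega)=E\{\operatorname{pr}(Q\in\Omega\mid A=1,S)\}=E\left\{1(Q\in\Omega)\frac{p}{E(p\mid S)}\right\}.$$

If $S$ is sufficient, then $Q\perp\!\!\!\perp A\mid S$, so $\nu_S$ is the law of $Q$. The pairs in (ii) have the same $E(p\mid S)$. Thus $\nu_S$ depends only on the class of $S$, and the same holds for the analogous law $\tilde\nu_S$ among the unexposed.

*Step 1: an insufficient set $S$ can be distinguished from class $0$.* Take a route from $A$ to $Y$ that is open given $S$. Its path has $k+1$ forks alternating with $k\ge0$ colliders. Give the forks independent fair bits $B_0,\dots,B_k$, in order from $A$, and give the colliders the values $K_i=B_{i-1}B_i$. Every other covariate on the route copies its parent on the route, and covariates off the route are constant. Then a parent of $A$ equals $B_0$, a parent of $Y$ equals $B_k$, and observing $S$ amounts to observing $K=(K_1,\dots,K_k)$.

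For $h=(h_0,h_1)\in(0,1)^2$, take $p=h_{B_0}$ and write $F(h)=\nu_S(B_k=1)$. Then

$$F(h)-\frac12=(h_1-h_0)\,E\left\{\frac{\operatorname{cov}(B_0,B_k\mid K)}{E(h_{B_0}\mid K)}\right\}.$$

Given $K$, the bits form a Markov chain. If some $K_i=1$, then $B_i$ is known and the conditional covariance is zero. Given $K=0$, the joint probabilities of $(B_0,B_k)$ are proportional to the entries of the nonsingular matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^k$, so the covariance is not zero. Hence $F(h)\ne1/2$ whenever $h_0\neq h_1$.

The function $F$ is continuous, nonconstant and homogeneous of degree zero. It is therefore not affine, and we can fix $h,h'$ such that

$$F\{(h+h')/2\}\ne\{F(h)+F(h')\}/2.\tag{3}$$

*Step 2: insufficient sets $S,T$ in different classes can be distinguished.* Deleting a member that is d-separated from $A$ by the remaining members does not change the class. We may thus assume that neither set has such a member. After exchanging the sets if necessary, choose $C\in S\setminus T$.

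Start with the covariates of Step 1 for $S$, and give each a second coordinate, independent of all first coordinates, as follows. Take a route from $A$ to $C$ that is open given $S\setminus C$. Nodes with no parent on this route receive independent fair bits. The colliders of its path receive the sum modulo 2 of their two parents on the route. Its other covariates copy their parent, and off the route the second coordinate is constant.

Let $J$ be the bit at the parent of $A$ on this route. The set $S\setminus C$ reveals the sums of consecutive bits and $C$ reveals the last bit. Thus $S$ determines $J$, while $S\setminus C$ is independent of $J$. Let $p=h_{B_0}$ if $J=0$ and $p=h'_{B_0}$ if $J=1$. In this design $\nu_S(B_k=1)$ is the right side of (3).

Now erase the second coordinate of $C$. The result is again a design: that coordinate was either used by no other node, or was a fresh bit used by a single child, which can draw the bit itself. In the new design $J$ is independent of $S$ and the first coordinates jointly, so $\nu_S(B_k=1)$ is the left side of (3). Since $C\notin T$, the value of $\nu_T(B_k=1)$ has not changed. Hence $\nu_S\ne\nu_T$ in at least one of the two designs.

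*Step 3: all classes can be distinguished almost perfectly.* The laws $\nu_S$ are continuous in the conditional probability tables, because a stratum of vanishing probability makes a vanishing contribution. We may therefore perturb the designs above so that all covariate values have positive joint probability.

Define the product of two designs by drawing their covariates independently, recording both values at each node, and multiplying the two exposure probabilities. This is a design on $G$, and its standardized laws are the products $\nu'_S\otimes\nu''_S$. Taking one factor for each pair of classes gives a design whose laws $\nu_0,\dots,\nu_r$ are pairwise distinct.

Take the product of $n$ copies of that design, so that $Q=(Q^1,\dots,Q^n)$. Partition the values of $Q$ into sets $\Omega_0,\dots,\Omega_r$ according to which $\nu_j$ is nearest to the empirical distribution of $Q^1,\dots,Q^n$. By the law of large numbers, $\nu_i^{\otimes n}(\Omega_j)\to1(i=j)$.

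Next multiply the exposure probability by $\varepsilon$. This does not change the standardized laws among the exposed. Among the unexposed, the weights $(1-\varepsilon p)/\{1-\varepsilon E(p\mid S)\}$ tend uniformly to one as $\varepsilon\to0$, so every $\tilde\nu_i$ approaches $\nu_0^{\otimes n}$. For large $n$ and small $\varepsilon$, the matrix

$$\Delta_{ij}=\nu_i^{\otimes n}(\Omega_j)-\tilde\nu_i(\Omega_j),\qquad1\le i,j\le r,$$

is therefore arbitrarily close to the identity.

*Step 4: the outcome.* Put $x_0=0$ and $(x_1,\dots,x_r)^{\top}=\Delta^{-1}(\beta_1,\dots,\beta_r)^{\top}$. Let the equation for $Y$ ignore $A$ and have mean $c+x_j$ when $Q\in\Omega_j$. The causal effect is zero, and the bias on class $i\ge1$ is $\sum_j\Delta_{ij}x_j=\beta_i$. If $\max\beta-\min\beta<1$ and $\Delta$ is close enough to the identity, we can choose $c$ so that all the means lie in $(0,1)$. ∎

Intuitively, inequivalent adjustments reweight the population differently. Independent replication magnifies the differences until each adjustment concentrates on its own subpopulation, where the outcome can be prescribed freely.

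The difference scale is not essential. Let a binary $Y$ depend on $Q$ only when $A=1$, and invert the matrix $\{\nu_i^{\otimes n}(\Omega_j)\}_{0\le i,j\le r}$ instead. The standardized risks under exposure then take any prescribed values in $(0,1)$ on the classes, while the risk under no exposure stays fixed.

Step 1 with $Y=AB_k$ also shows that, for insufficient $S$ and any value sets, $b(S)$ is a nonzero rational function of the probability tables. Thus

$$\text{for almost every finite model, } b(S)=0 \text{ if and only if } S \text{ is sufficient.}\tag{4}$$

This justifies the remark on counterfactual independence in Section 2.

**Corollary 1.** *On every diagram there is a nonempty open set of finite models with binary outcome in which, for all $C$ and all contexts $X$,*

$$|b(X\cup C)|>|b(X)|$$

*unless $X\cup C$ is sufficient or $X$ d-separates $C$ from $A$.*

*Proof.* Take a positive design $\operatorname{pr}^*$ that is faithful to the diagram [Meek (1995)]. Put $\beta(S)=0$ for sufficient $S$, and otherwise put $\beta(S)=1/2+\operatorname{var}^*\{\operatorname{pr}^*(A=1\mid S)\}$. By (1), Theorem 1 applies, with a binary outcome. By faithfulness, the variance strictly increases on adding a covariate that is d-connected to $A$ given $X$. The stated inequalities follow, and they persist under small perturbations. ∎

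In these models, every additional covariate that changes the estimate either makes it exact or makes it worse.

## 5. Uniqueness and complexity of the definition

We say that Property 2A or 2B holds *internally* if the contexts can be chosen within $\mathcal D$. This excludes a variable whose only use is to undo bias created by adjusting for a nonconfounder. That possibility was the reason VanderWeele and Shpitser (2013, Section 6) declined to take Property 2A itself as a definition.

**Theorem 2.**

*(a) A rule has Property 2B if and only if it has Property 2A, and likewise for the internal versions.*

*(b) $\mathcal D_{\rm path}$ is the only rule that has Property 1\* and has Property 2A or 2B internally.*

*(c) For every rule with Property 1\* and either Property 2A or 2B, internal or not, deciding whether a given covariate is a confounder is NP-hard.*

*Proof.* (a) By (4), a context that satisfies Property 2A reduces bias in almost every finite model. Conversely, Property 2B must hold in some model of the open set in Corollary 1. In that model a strict reduction requires $X\cup C$ to be sufficient and $X$ to be insufficient.

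(b) The rule $\mathcal D_{\rm path}$ has Property 1\* by Proposition 1. It has Property 2A internally, the context being the rest of a minimally sufficient set.

Let $\mathcal D$ be any rule with Property 1\*. Taking $M$ to be a minimally sufficient set shows that $M\subseteq\mathcal D$. Thus $\mathcal D_{\rm path}\subseteq\mathcal D$. Now let $C\in\mathcal D$, and use (a) to choose an insufficient $X\subseteq\mathcal D$ with $X\cup C$ sufficient. By Property 1\* with $M=X$, no subset of $X$ is sufficient. A minimally sufficient subset of $X\cup C$ therefore contains $C$, and $C\in\mathcal D_{\rm path}$.

(c) Consider a diagram in which every covariate is an ancestor of $A$ or $Y$. Supersets of sufficient sets are then sufficient, so an insufficient context has no sufficient subset. The argument for (b) gives $\mathcal D=\mathcal D_{\rm path}$ on such a diagram, with no restriction on contexts.

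Given an undirected graph $H$ and distinct nodes $s,t,v$, it is NP-complete to decide whether $v$ lies on an induced path from $s$ to $t$ [Bienstock (1991); see Kenig (2023)]. We may assume that $H$ has no isolated nodes. Make each node of $H$ a parentless covariate, and add $s\to A$ and $t\to Y$. For each edge $xy$, add a covariate $K_{xy}$ with parents $x,y$ and children $A,Y$. Every covariate is an ancestor of $A$.

In $\Gamma$, the nodes of $H$ induce $H$, and each $K_{xy}$ is adjacent to both $A$ and $Y$. An induced path from $A$ to $Y$ through $v$ therefore contains no $K_{xy}$. Such paths are exactly the induced paths of $H$ from $s$ to $t$ through $v$, extended by $A$ and $Y$. Proposition 1 completes the reduction. ∎

Without assumptions on functional form, then, asking only for a reduction of bias admits no additional covariates. Whether a variable that cannot eliminate bias ever reduces it is not guaranteed by any diagram.

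## 6. Surrogate confounders in linear models

Say that $C$ is *certified in the context* $X$ if $|b(X\cup C)|<|b(X)|$ for almost every linear model on $G$. The context is fixed in advance, as it must be for an investigator who knows the diagram but not the coefficients.

Call $A$, $Y$ and $C$ the *terminals*. A node $U$ of an undirected graph is a *hub* if the terminals lie in one component, but no two remaining terminals are connected once $U$ is deleted. We allow $U=C$. In a moral graph the neighbors of a childless node form a clique, so neither $A$ nor $Y$ can be a hub, even after other nodes have been deleted.

**Proposition 2.** *Let $W=\operatorname{An}(A,Y,C,X)$. Then $C$ is certified in the context $X$ if and only if $\Gamma_W-X$ has a hub. In that case $b(X\cup C)$ lies between $0$ and $b(X)$ in every linear model.*

*Proof.* Necessity is proved in the Appendix. For sufficiency, let $U$ be a hub. Given $X\cup U$, the terminals other than $U$ are d-separated from one another. After removing the linear projections on $X$, we can therefore write

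$$A=\alpha U+\eta_A,\qquad Y_0=\delta U+\eta_Y,\qquad C=\gamma U+\eta_C,$$

with $U,\eta_A,\eta_Y,\eta_C$ uncorrelated. If $U=C$, then $\gamma=1$ and $\eta_C=0$. This is the classical proxy model of McCallum (1972) and Wickens (1972). With $v=\operatorname{var}(U\mid X)$, $v'=\operatorname{var}(U\mid X,C)$ and $w=\operatorname{var}(\eta_A)>0$, formula (2) gives

$$b(X)=\frac{\alpha\delta v}{\alpha^2v+w},\qquad b(X\cup C)=\frac{\alpha\delta v'}{\alpha^2v'+w}.$$

Since $0\le v'\le v$, the bias moves toward zero, strictly so if $\alpha\delta\gamma\ne0$.

Suppose a terminal other than $U$ were d-separated from $U$ by $X$. By contraction it would be d-separated by $X$ from both other terminals, contradicting their connection in $\Gamma_W-X$. Since d-connected nodes have nonzero partial covariance in almost every linear model [Spirtes, Glymour and Scheines (1993)], we have $\alpha\delta\gamma\neq0$ almost everywhere. ∎

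We can now dispense with the search over contexts.

**Theorem 3.**

*(a) A covariate $C$ is certified in some context if and only if $A$, $Y$ and $C$ lie on an induced tree of $\Gamma_W$ for some ancestral set $W$. It is certified in some context contained in $\operatorname{An}(A,Y,C)$ if and only if this holds for $W=\operatorname{An}(A,Y,C)$.*

*(b) $\mathcal D_{\rm tree}$ consists of exactly those covariates in $\operatorname{An}(A,Y)$ that are certified in a context within $\operatorname{An}(A,Y)$. It has Property 1\*, it has Property 2B with linear models in place of finite models, and membership can be decided in polynomial time.*

*Proof.* A *spider with center* $U$ is a union of three paths from $U$ to the terminals that meet only at $U$. One of the paths may be trivial. Every induced tree containing the terminals contains an induced spider.

If $U$ is a hub of $\Gamma_W-X$, take shortest paths from $U$ to the terminals in that graph. Each is induced, and apart from $U$ they lie in different components of $\Gamma_W-X-U$. They therefore form an induced spider.

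Conversely, take an induced spider in $\Gamma_W$ and let $X$ consist of all other nodes of $W$. Its center is a hub of $\Gamma_W-X$. A nonterminal node of the spider has two nonadjacent neighbors, so it has a child in $W$. Every childless node of $W$ is thus a terminal or lies in $X$, which gives $\operatorname{An}(A,Y,C,X)=W$. Both statements in (a) now follow from Proposition 2.

Part (b) follows from (a), Proposition 1 and the theorem of Chudnovsky and Seymour (2010) that the existence of an induced tree containing three given nodes can be decided in polynomial time. Lai, Lu and Thorup (2020) achieve time $O(m\log^2n)$ on a graph with $n$ nodes and $m$ edges. ∎

For illustration, start from $A\leftarrow U\to Y$. If we add either $U\to C$ or $C\to U$, the moral graph is a star, and $C$ is certified although it belongs to no minimally sufficient set. If instead we add an instrument $C\to A$, then $A$, $C$ and $U$ form a triangle that cannot be avoided, and $C$ is never certified. If we add $C\to U$ and $C\to Z\to A$, then $C$ is certified in the context $\{Z\}$ but not in the empty context.

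Only covariances enter these results, so the errors need only be uncorrelated. In particular, suppose the covariates follow a Gaussian linear model and the outcome equation is linear. Then the guarantee for least squares adjustment also holds for a binary exposure that depends on its parents in any way, because the residual of $A$ after projection on its parents is uncorrelated with every covariate.

## 7. Some extensions and further results

Surrogates matter most when some covariates are unmeasured and so cannot appear in a context. Let $M$ be the set of measured covariates other than $C$. Let $L\subseteq M$, possibly empty, be a set that will be adjusted for in any case. An induced tree is no longer enough, since unmeasured nodes off the tree cannot be deleted. The hub itself may also be unmeasured.

**Theorem 4.** *One can decide in polynomial time whether $C$ is certified in some context $X$ with*

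$$L\subseteq X\subseteq M\cap\operatorname{An}(A,Y,C,L),$$

*and find such a context if one exists. If $X$ may be any subset of $M$, the decision problem is NP-complete.*

*Proof.* All permitted contexts have the same ancestral set $W=\operatorname{An}(A,Y,C,L)$. Let $N$ consist of the terminals and the measured nodes of $\Gamma_W-L$. For $N'\supseteq N$, let $H(N')$ be the graph on $N'$ that joins two nodes if $\Gamma_W-L$ has a path between them whose interior avoids $N'$. Deleting any subset of $N'$ leaves the same connections among the rest of $N'$ in both graphs. As in Theorem 3, it follows that $U$ is a hub for some permitted context if and only if $H(N\cup U)$ has an induced spider with center $U$. The context then consists of $L$ and the nodes of $N$ off the spider.

First test $H(N)$ for an induced tree containing the terminals. If there is one, we are done. Assume from now on that there is none, so that any hub is unmeasured.

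For each $U\notin N$, consider each triple $x,y,z$ of pairwise nonadjacent neighbors of $U$ in $H(N\cup U)$. Form a graph $H'$ by deleting all other neighbors of $U$ and all nodes, except $U$, that are adjacent to two of $x,y,z$. Discard the triple if a terminal is deleted. Otherwise test $H'$ for an induced tree containing the terminals. An induced spider with center $U$ survives these deletions for its own triple, so some test succeeds if a suitable context exists.

Conversely, suppose a test finds a tree $T$, which need not contain $U$. The graph $H(N)$ is obtained from $H(N\cup U)$ by deleting $U$ and making its neighbors a clique. Hence the nodes of $T$ other than $U$ induce a connected subgraph of $H(N)$. By the deletions, its only possible triangle is $xyz$. Within it choose a minimal connected induced subgraph $J$ containing the terminals.

By assumption $J$ is not a tree, so it has a 2-connected block with at least three nodes. Each node of this block is a terminal or separates a terminal from the rest of the block. Otherwise it could be removed, along with everything hanging from it. Distinct nodes of the block correspond in this way to distinct terminals. The block is therefore the triangle $xyz$, and by minimality the rest of $J$ consists of three paths, possibly trivial, from its corners to the terminals. Replacing the triangle by the three edges at $U$ gives an induced spider with center $U$ in $H(N\cup U)$.

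On a diagram with $n$ nodes this takes $O(n^4)$ tests. A tree can be recovered by deleting nodes for as long as the test remains positive.

For the last statement, membership in NP follows from Proposition 2. Given $(H,s,t,v)$ as in Theorem 2, put $A=s$, $Y=t$ and $C=v$. Make the other nodes of $H$ measured childless covariates. Direct the edges at $v$ away from $v$, and replace every other edge by an unmeasured common parent of its two ends.

For $X\subseteq M$ and $W=\operatorname{An}(A,Y,C,X)$, every nonterminal node of $\Gamma_W-X$ is unmeasured. Its neighborhood is a union of at most two cliques, so it is not a hub. The node $C$ is a hub exactly when, in the subgraph of $H$ induced by $X\cup\{s,t,v\}$, there is a path from $s$ to $t$ and all such paths contain $v$. Such an $X$ exists if and only if $v$ lies on an induced path from $s$ to $t$. ∎

Theorems 3 and 4 concern contexts chosen from the diagram alone. If the context may depend on the unknown coefficients, further covariates qualify, and we do not characterize them. For example, take $A\leftarrow U\to Y\leftarrow C$ together with

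$$P\to Z_1\to U,\quad P\to Z_2\to C,\quad P\to Z_3\to K,\quad U\leftarrow Z_4\to K,\quad C\leftarrow Z_5\to K.$$

Every connected induced subgraph of a moral graph containing the terminals contains the triangle $U,C,Y$, so $C$ is never certified. There are four paths from $U$ to $C$ among the covariates. Each is the only open one given the $Z_i$ off it, together with $K$ if it passes through $K$. These paths use every one of their edges twice, and three have a collider, so the four partial covariances of $U$ and $C$ have negative product almost everywhere. One of them therefore has the sign of the product of the coefficients of $U\to Y$ and $C\to Y$. In that context the two sources of bias add, and adjusting for $C$ removes one and attenuates the other.

## 8. Concluding remarks

The definition proposed by VanderWeele and Shpitser is forced by Property 1\* and the internal form of either Property 2A or 2B. The reason that bias reduction offers no alternative is Theorem 1: a nonparametric diagram says which adjustments are exact and which are tied, and nothing more. The proof uses covariates with many values. Some freedom of this kind is needed, since binary variables do obey further inequalities [Ogburn and VanderWeele (2012)].

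In linear models the two properties separate. Membership in a minimally sufficient set corresponds to an induced path, and guaranteed reduction of bias to an induced tree. Counting the certified causes of exposure or outcome as confounders preserves control for confounding and replaces an NP-complete classification by a polynomial one.

## Appendix

### Open walks and routes

Reduction to a tree is a standard device in proofs of the completeness of d-separation [see Meek (1995)]. We need the following form.

**Lemma 1.** *If an open walk visits its end nodes only at its ends, then its edges contain a route with the same ends.*

*Proof.* Give the edges positive lengths that are linearly independent over the rationals, and take a shortest such walk on these edges. Suppose a node $v$ occurs twice. Removing the stretch between the occurrences must destroy openness, so $v\notin X$ and the two edges bordering the stretch point into $v$. The stretch thus begins with a directed path from $v$ to $X$ and ends with the reverse of such a path.

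Replacing the stretch by the shorter of these two paths, traversed twice, keeps the walk open. By minimality the stretch consists of just the two paths and they have equal length. By linear independence they coincide. Thus any two occurrences of a node enclose a tail traversed twice, and the walk is a route. ∎

### Necessity in Proposition 2

Suppose $C$ is certified in the context $X$. Write $\sigma_{ij}$ for partial covariances given $X$, with $Y$ standing for $Y_0$, and put $\Pi=\sigma_{AY}\sigma_{AC}\sigma_{CY}$. By continuity, $|b(X\cup C)|\le|b(X)|$ in every linear model, including those with zero coefficients. We have

$$b(X)=\frac{\sigma_{AY}}{\sigma_{AA}},\qquad b(X\cup C)=\frac{\sigma_{AY}-\sigma_{AC}\sigma_{CY}/\sigma_{CC}}{\sigma_{AA}-\sigma_{AC}^2/\sigma_{CC}}.$$

If $\Pi\le0$, the absolute values of the two terms in the second numerator add. Consequently, in every linear model,

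$$\sigma_{AC}\ne0\ \text{ and }\ (\sigma_{AY},\sigma_{CY})\ne(0,0)\quad\Longrightarrow\quad\Pi>0.\tag{5}$$

In particular $\Pi\ge0$ always. Since the reduction is strict somewhere, $A$ is d-connected given $X$ to both $C$ and $Y$.

Add a node $C'$ whose only parent is $C$, and use it as the third terminal. Its partial covariances with $A$ and $Y$ are a common multiple of those of $C$, so (5) still holds. Delete the arrows out of $X$, which changes neither the partial covariances given $X$ nor the open walks between nodes outside $X$. The terminals and the nodes of $X$ are now childless. Set all error variances to one.

Each covariance $\Sigma_{ij}$ is a sum, over walks without colliders, of products of edge coefficients. Expanding $\Sigma_{ij}-\Sigma_{iX}\Sigma_{XX}^{-1}\Sigma_{Xj}$ in powers of $\Sigma_{XX}-I$ gives, for distinct terminals and small coefficients, the absolutely convergent series

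$$\sigma_{ij}=\sum_{\text{open walks from }i\text{ to }j}(-1)^{\text{number of colliders}}\prod_{e\text{ on the walk}}\lambda_e.\tag{6}$$

Suppose the coefficients equal a small $\varepsilon>0$ on a tree and vanish elsewhere. By the cutting argument of Lemma 1, the open walks with fewest edges are then routes. Hence, if $i$ and $j$ are d-connected in the tree, $\sigma_{ij}$ has sign $(-1)^k$, where $k$ is the number of colliders on the path between them. Similarly, each sum over open walks used below is a nonzero power series whenever it has a term, as is seen by restricting the coefficients to a route.

*Step 1: a candidate for the hub.* Take a route $\pi$ from $A$ to $C'$. Stop an open walk from $Y$ to $A$ at its first node $q$ on $\pi$, and replace it by a route $\rho$ using Lemma 1. Then $R=\pi\cup\rho$ is a tree.

In $R$, the node $Y$ is d-connected to $A$ or to $C'$. This is immediate if $q$ is a terminal. If $q\in X$, continue from $q$ along $\pi$ in either direction. Otherwise continue in a direction in which $\pi$ leaves $q$ along an arrow out of $q$.

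With coefficients $\varepsilon$ on $R$ and zero elsewhere, (5) gives $\Pi>0$. Thus all three pairs of terminals are d-connected in $R$, and their three paths have an even total number of colliders. No terminal lies inside one of these paths, since it would block it. The paths therefore branch at a nonterminal node $U$.

Each collider other than $U$ is counted twice. If $k$ of the three branches point into $U$, then $U$ is counted $\binom k2$ times, so $k\le1$. In particular $U\notin X$, no tail of $\pi$ hangs from $U$, and $q=U$. Hence $R$ consists of three routes from $U$ to the terminals, which we call legs, meeting only at $U$.

Number the terminals $1,2,3$ so that legs 2 and 3 begin with arrows out of $U$. Following the initial directed part of either leg shows that $U\in W$. Let $R_i$ be the set of nodes of leg $i$ other than $U$.

Multiply the coefficients of all edges at $U$ by $s$. Sorting the walks in (6) by their number of visits to $U$ gives

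$$\sigma_{ij}=\sigma^-_{ij}+s^2(d_id_j+u_id_j+d_iu_j)+O(s^4).\tag{7}$$

Here $\sigma^-_{ij}$ is the sum over open walks avoiding $U$. The terms $u_i$ and $d_i$ are the sums, with the factor $s$ removed, over open walks from terminal $i$ to a first visit to $U$. For $u_i$ the last edge points into $U$, and for $d_i$ it points out of $U$.

*Step 2: no open walk between two terminals avoids $U$.* Call a pair of terminals bypassed if such a walk joins them, and suppose some pair is bypassed. We first find a subgraph $H\supseteq R$ in which exactly one pair is bypassed.

If terminal 1 is in no bypassed pair, take the whole graph. Otherwise follow a bypassing walk from terminal 1 to its first node $z$ in $R_2\cup R_3$, say $z\in R_2$. Let $H$ be $R$ together with this piece. In $H-U$ the set $R_3$ is isolated from the rest.

The piece can be continued along leg 2 to terminal 2, and the result is open unless $z\notin X$ becomes a collider. In that case leg 2 is moving against the arrows at $z$. Since the leg began along an arrow, it has been doing so since some collider in $X$. Descending from $z$ to that collider and then resuming the leg gives an open walk. Thus exactly the pair $\{1,2\}$ is bypassed in $H$.

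Now set to zero the coefficients outside $H$, and those of the edges at $U$ outside $R$. Give the three remaining edges at $U$ coefficients $sa_1,sa_2,sa_3$, with $a_i=\pm1$. Begin with the other coefficients equal to $\varepsilon$ on $R$ and zero off $R$. The coefficient of $s^2$ in (7) is then $a_ia_jg_ig_j$, where $g_i\ne0$ is the contribution of leg $i$.

Perturb the coefficients of $H-U$ so that $\sigma^-_{ij}\ne0$ for the bypassed pair $\{i,j\}$. Make the perturbation small enough that all coefficients of $s^2$ keep their signs for every choice of $(a_1,a_2,a_3)$. The other two constant terms vanish identically. For small $s$, the sign of $\Pi$ is then that of $\sigma^-_{ij}a_ia_jg_ig_j$. We can make this negative by the choice of $a_i$, a contradiction.

*Step 3: $X\cup U$ d-separates the terminals.* Suppose a walk open given $X\cup U$ joins two terminals. By Step 2 it visits $U$, necessarily as a collider. Its parts before the first visit and after the last show that two of $u_1,u_2,u_3$ are nonzero power series. If leg 1 points into $U$, then $u_1$ is nonzero, and if no leg points into $U$, the numbering is arbitrary. We may therefore assume that $u_1$ and $u_2$ are nonzero, with legs 2 and 3 still beginning with arrows out of $U$.

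An edge $U\to z$ cannot contribute to two different sums $d_i$. If it did, removing it from the two walks and joining them at $z$ would give an open walk avoiding $U$, contrary to Step 2. Set to zero all edges out of $U$ except the first edges of legs 2 and 3. For a generic small choice of the coefficients of edges not leaving $U$, we have $u_1u_2\ne0$ and $d_1=0$, while $d_2$ and $d_3$ can be varied freely through those two edges. By (7),

$$\Pi=s^6u_1^2d_2d_3(d_2d_3+u_2d_3+d_2u_3)+O(s^8).$$

Fix $d_3\ne0$, and take $d_2$ small with sign opposite to that of $u_2$. Then $\Pi<0$ for small $s$, again a contradiction.

The terminals $A,Y,C'$ are thus pairwise d-connected given $X$ and pairwise d-separated given $X\cup U$, with $U\in W$. The moral graph on $W\cup C'$ is $\Gamma_W$ with $C'$ attached to $C$ alone. By the moralization criterion, $U$ is a hub of $\Gamma_W-X$. ∎
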